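# Undetected Dependences Cause Small Errors in Estimated Causal Effects on Average: A Sharp Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Cornia and Mooij showed that one undetected conditional dependence can make the error of the LCD estimate of a causal effect arbitrarily large, and asked whether an average-case guarantee is possible. We give one for every sound rule that infers a causal effect from conditional independences in an acyclic linear Gaussian model. The graph, the hidden variables and all edge coefficients may be chosen by an adversary. Only two numbers per observed variable are random: the gain of its mechanism and its noise variance. With high probability, whenever the dependences required by the rule hold with a margin, the error is at most a constant times the square root of the largest neglected partial correlation. The constant does not depend on the adversary's choice, and no form of faithfulness is assumed. The resulting rate $n^{-1/4}$ in the sample size cannot be improved in general, by any estimator. For LCD itself one random noise variance suffices. The error is then linear in the partial correlation, and we determine the optimal constant in its tail bound.

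## Introduction

Constraint-based methods derive causal effects from patterns of conditional independence, even when some variables are hidden. Examples are the LCD algorithm [1], Y-structures [2], the covariate selection rules of Entner *et al.* [3], and FCI [4] followed by adjustment [5]. Their correctness proofs treat independences as exactly known, whereas a finite sample only shows that certain dependences are weak.

Robins *et al.* [6] proved that this gap rules out uniform consistency. Cornia and Mooij [7] made the failure explicit for LCD. They parametrized all models in a four-variable family that produce a given covariance matrix, and found that the error contains an unbounded term which does not vanish with the tested partial correlation. They left open whether an average-case analysis gives a more positive answer.

Known guarantees take other routes. Strong faithfulness [8] excludes weak dependences, but fails on large parts of the parameter space [9]. Lin *et al.* [10] computed the asymptotic volume of these parts for a fixed graph and a fixed prior on all edge coefficients. Without hidden confounders, $k$-triangle faithfulness gives uniform consistency [11], and Zhao [12] recently determined local lengths of honest confidence intervals under that assumption. With confounders, Silva and Evans [13] bound the effect given user-specified limits on the departure from faithfulness. Closest to our question, Bucur *et al.* [14] put a spike-and-slab prior on the model of [7] and studied the posterior numerically. To our knowledge, no average-case error bound that is uniform over the unknown causal structure has been proved.

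In this work we prove such a bound, for any number of variables and any sound rule. We randomize only a small part of an otherwise worst-case model, as in the smoothed analysis of Spielman and Teng [15]. This does not make type II errors rare, since the adversary can use arbitrarily weak edges. It does make them nearly harmless. If $g$ is the error and $r$ the largest neglected partial correlation, then $|g|\le C\sqrt r$ with high probability, and the exponent is optimal.

Section 1 defines the rules and the random model. Section 2 treats LCD first, then proves the general bound and the matching lower bound. Section 3 concludes.

## 1 Problem setting

### 1.1 Linear models

We assume acyclicity and no selection bias throughout. A *linear model* on $V=\{1,\dots,p\}$ is
$$X=\Lambda^TX+E,\qquad E\sim\mathcal N(0,N),$$
where $\Lambda$ is strictly upper triangular up to a permutation of $V$, and $N$ is positive definite. Its graph has an edge $u\to v$ if $\Lambda_{uv}\ne0$, and an edge $u\leftrightarrow v$ if $u\neq v$ and $N_{uv}\ne0$. With $B=(I-\Lambda)^{-1}$, the covariance matrix and the causal effect of $X_x$ on $X_y$ are
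$$\Sigma=B^TNB,\qquad \tau=\frac{\partial\,\mathbb E(X_y\mid do(X_x))}{\partial X_x}=B_{xy}.$$

An interior vertex of a walk is a *collider* if both adjacent edges have an arrowhead at it. Distinct vertices $i,j\notin S$ are *connected given $S$* if they are joined by a path whose non-colliders lie outside $S$ and whose colliders have a directed path, possibly trivial, into $S$. If they are not connected, the partial correlation $\rho_{ij\cdot S}$ vanishes [16]. The model is *faithful* if the converse also holds. Writing $iS$ for $\{i\}\cup S$, with $i$ listed first,
$$\rho_{ij\cdot S}=\frac{\det\Sigma_{iS,jS}}{\sqrt{\det\Sigma_{iS,iS}\,\det\Sigma_{jS,jS}}}.\tag{1}$$

### 1.2 Inference rules

**Definition 1.1. (Sound rule)** A *rule* for the effect of $X_x$ on $X_y$ consists of:

- *Independences:* a non-empty list $\mathcal I$ of triples $(i,j\mid S)$.
- *Dependences:* an open set $O$ of positive definite matrices, usually defined by the non-vanishing of some partial correlations.
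- *Prior assumptions:* a class $\mathcal G$ of graphs that is closed under deleting edges.
- *Estimator:* a smooth function $\varphi:O\to\mathbb R$.

Put
$$r=r(\Sigma)=\max_{(i,j\mid S)\in\mathcal I}|\rho_{ij\cdot S}|,\qquad g=\varphi(\Sigma)-\tau .$$
The rule is *sound* if $g=0$ for every faithful linear model with graph in $\mathcal G$, $\Sigma\in O$ and $r=0$.

Soundness is the usual guarantee for an independence oracle, and the methods of [1–5] give rules of this form. We use two examples. Both have $p=3$ and $O=\{\Sigma_{12}\ne0,\ \Sigma_{23}\ne0\}$, and both concern the effect of $X_2$ on $X_3$.

- The **LCD rule** has $\mathcal I=\{(1,3\mid 2)\}$, forbids directed edges into $1$, and uses $\varphi=\Sigma_{23}/\Sigma_{22}$. It is sound by [1].
- The **collider rule** has $\mathcal I=\{(1,3\mid\emptyset)\}$, allows all graphs, and uses $\varphi=0$. It is sound because a collider-free path from $1$ to $2$, followed by a directed path from $2$ to $3$, would connect $1$ and $3$.

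### 1.3 Worst case and average case

Cornia and Mooij apply the LCD rule to the graph with edges $1\to2\to3$ and $1\to3$ and a hidden cause $X_4$ of $X_2$ and $X_3$. Let $\delta_v^2$ be the noise variances, $m=\Sigma_{11}\Sigma_{22}-\Sigma_{12}^2$, and
$$\vartheta=\Sigma_{13}\Sigma_{22}-\Sigma_{12}\Sigma_{23},$$
which is the numerator of $\rho_{13\cdot2}$. Their Theorem 2.1 and Corollary 2.1 give
$$g=\frac{\vartheta\,\Sigma_{12}}{m\,\Sigma_{22}}\pm\frac{\sqrt{\det\Sigma-m\delta_3^2}\,\sqrt{m-\Sigma_{11}\delta_2^2}}{m\,\delta_2}.\tag{2}$$
For fixed $\Sigma$, the second term is unbounded as $\delta_2\to0$. A lower bound on $\delta_2$ makes it bounded, but does not make it tend to zero with $\vartheta$. We study the error in the following larger model.

**Definition 1.2. (Randomized mechanisms)** A *structure* is a pair of $p\times p$ matrices $(A,\Omega)$, where $A=(\alpha_{uv})$ has acyclic support and $\Omega=(\omega_{uv})$ is positive semidefinite. Given gains and noise variances
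$$\xi=(\gamma_1,\dots,\gamma_p,\delta_1^2,\dots,\delta_p^2)\in\Xi=(\mathbb R\setminus\{0\})^p\times(0,\infty)^p,$$
the observed variables satisfy
$$X_v=\gamma_v\Big(\sum_u\alpha_{uv}X_u+U_v\Big)+\delta_vZ_v,\tag{3}$$
with independent $U\sim\mathcal N(0,\Omega)$ and $Z\sim\mathcal N(0,I)$. The structure is fixed first. Then $\xi$ is drawn once from a probability measure $\mu$ on $\Xi$, and all data come from the resulting model.

This is the linear model with $\Lambda=A\Gamma$ and $N=\Gamma\Omega\Gamma+\Delta$, where $\Gamma=\operatorname{diag}(\gamma_v)$ and $\Delta=\operatorname{diag}(\delta_v^2)$. Its graph does not depend on $\xi$. The *weight* of $u\to v$ is $|\alpha_{uv}|$, and that of $u\leftrightarrow v$ is $|\omega_{uv}|$. The weight $w(\cdot)$ of a set of edges, or of a walk, is the product of its edge weights.

**Remark 1.1. (Hidden variables)** Suppose that $V$ is part of a larger acyclic linear Gaussian system with independent noise terms. Substituting the equations of all other variables gives (3), with a structure that does not involve $\xi$. So $p$ only counts the variables mentioned by the rule, and the surrounding system can have any size.

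## 2 Average-case estimation of the causal effect error

For LCD, it is enough to average over the parameter responsible for the singularity in (2).

**Proposition 2.1. (LCD)** *Consider the LCD rule in model (3), with no directed edge into $1$. Suppose that, given all other parameters, $\delta_2^2$ has a density bounded by $\bar f$. Then for every $u>0$,*
$$\mathbb P\big(|\Sigma_{12}\,g|>u\,|\vartheta|\big)\le(2+2\sqrt2)\,\frac{\bar f}{u}.\tag{4}$$
*The constant is optimal, already in the model of [7].*

*Proof.* Write $X_2=F+\delta_2Z_2$ and $X_3=\tau X_2+Y$. The vector $(X_1,F,Y)$ involves neither $Z_2$ nor $\delta_2$. Put
$$b=\operatorname{Cov}(X_1,F),\quad h=\operatorname{Cov}(X_1,Y),\quad k=\operatorname{Cov}(F,Y),\quad s=\operatorname{Var}F+\delta_2^2 .$$
Then $\Sigma_{12}=b$, $g=k/s$ and $\vartheta=hs-bk$. With $z=us$, the event in (4) is $z\,|hz/u-bk|<|bk|$.

This event is empty if $bk=0$, and it implies $z<1$ if $h/(bk)\le0$. Otherwise it reads $z|z-z_0|<z_0$, with $z_0=ubk/h>0$. The set of such $z>0$ has length
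$$\ell(z_0)=\tfrac12\Big(z_0+\sqrt{z_0^2+4z_0}\Big)-\sqrt{\max(z_0^2-4z_0,\,0)} .$$
This function increases on $(0,4]$. For $z_0>4$ its derivative is $\frac12+\frac12q(z_0+2)-q(z_0-2)$, where $q(y)=y/\sqrt{y^2-4}$. This is negative because $q$ is decreasing and exceeds $1$. Hence $\ell\le\ell(4)=2+2\sqrt2$. Since $z$ has conditional density at most $\bar f/u$, (4) follows.

For optimality, take the model of [7] with unit gains, $\delta_1=\delta_4=1$, $\alpha_{12}=\alpha_{42}=\epsilon$ and $\alpha_{13}=1$. Choose $\alpha_{43}$ so that $z_0=4$. Let $\delta_2^2$ be uniform on $(0,1/\bar f)$, and let $u\ge(2+2\sqrt2)\bar f$. As $\epsilon\to0$ we have $\operatorname{Var}F\to0$, and the probability tends to the right side of (4). □

For a general rule there is no such formula. We will instead compare both $g$ and $r$ with the weights of the edge sets that contradict the rule. The first step is a standard minimal-path argument (compare [4, 17]).

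A *route* from $i$ to $j$ given $S$ consists of a walk from $i$ to $j$ whose non-colliders lie outside $S$ and, for each occurrence $c$ of a collider, a directed path $D_c$ that starts at $c$ and meets $S$ exactly in its last vertex.

**Lemma 2.1.** *If $i$ and $j$ are connected given $S$, there is a route whose walk is a path and which uses no edge twice.*

*Proof.* Take a route with the fewest edges, counted with multiplicity and including the paths $D_c$. Its walk does not revisit $i$ or $j$. Each of the following situations would give a smaller route.

*The walk visits $v$ twice.* Delete the part in between. If the merged visit is a non-collider, so was one of the old visits, and $v\notin S$. If the merged visit and an old visit are both colliders, reuse the old directed path. In the remaining case the deleted part starts with an edge out of $v$. By acyclicity it follows directed edges to a collider $c$ before returning to $v$. This initial piece, followed by $D_c$, serves as $D_v$.

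*Some $D_c$ meets the walk at $v\ne c$.* Replace the section between $c$ and $v$ by the initial piece of $D_c$. If $v$ is now a collider, give it the rest of $D_c$. If it is an interior non-collider, it was one before.

*Two paths $D_c$ and $D_{c'}$ meet at a vertex $v$ off the walk.* Replace the section between $c$ and $c'$ by their initial pieces, and give the new collider $v$ the rest of $D_c$.

So the walk is a path, the $D_c$ are disjoint, and each $D_c$ meets the walk only at $c$. □

For a polynomial $P$, let $\|P\|$ be the largest absolute value of its coefficients. The next proposition limits the cancellation that an adversary can arrange without knowing $\xi$.

**Proposition 2.2. (Limited cancellation)** *For every $\kappa\ge1$ there is $c_0=c_0(p,\kappa)>0$ with the following property. Let all entries of $A$ and $\Omega$ be at most $\kappa$ in absolute value. Let $M$ be a set of edges that by itself connects $i$ and $j$ given $S$. Then $P=\det\Sigma_{iS,jS}$, as a polynomial in $\xi$, satisfies*
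$$\|P\|\ge c_0\,w(M)^2 .$$

*Proof.* Replacing $(A,\Omega,\gamma)$ by $(A/\kappa,\Omega/\kappa^2,\kappa\gamma)$ leaves the model unchanged, so we may take $\kappa=1$. We write $\gtrsim$ for inequalities up to positive factors that depend only on $p$.

All polynomials below have degree bounded in terms of $p$. Hence $\|P_1\|\gtrsim\|\partial P_1\|$ for every partial derivative. Also $\|P_1P_2\|$ is comparable to $\|P_1\|\|P_2\|$, by compactness of the unit spheres. We use $t_v=N_{vv}=\delta_v^2+\gamma_v^2\omega_{vv}$ as a variable in place of $\delta_v^2$. This substitution and its inverse have bounded coefficients, so they change norms by bounded factors.

**Step 1: deleting the edges out of $S$.** Let $\Lambda'$ be $\Lambda$ with the rows in $S$ set to zero, and let $B'=(I-\Lambda')^{-1}$. Let $\Sigma'$ be the covariance matrix of
$$X'=B'^TE=X-B'^T(\Lambda-\Lambda')^TX .$$
The matrix $B'^T(\Lambda-\Lambda')^T$ is strictly triangular in a causal order, and its non-zero columns lie in $S$. So $X'_{iS}$ and $X'_{jS}$ arise from $X_{iS}$ and $X_{jS}$ by linear maps of determinant one, and $P=\det\Sigma'_{iS,jS}$. No route uses a directed edge out of $S$, and from now on we work in the graph without these edges.

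We have the trek expansion
$$\Sigma'_{ab}=\sum_vt_vB'_{va}B'_{vb}+\sum_{u\ne v}\gamma_u\gamma_v\,\omega_{uv}B'_{ua}B'_{vb}.\tag{5}$$
Here $B'_{va}$ is a sum over directed paths from $v$ to $a$. A directed path is determined by its vertex set, so different paths give different monomials in $\gamma$. Thus $\|B'_{va}\|$ is the largest weight of such a path. Differentiating (5) in $t_v$ gives
$$\|\Sigma'_{ab}\|\gtrsim\|B'_{va}\|\,\|B'_{vb}\|\qquad\text{for every }v.\tag{6}$$

**Step 2: from entries to minors.** Write $[a,b\mid T]=\det\Sigma'_{aT,bT}$ for $T\subseteq S$ and distinct $a,b\notin T$. For $s\in S\setminus(T\cup\{a,b\})$, the variable $t_s$ occurs only in $\Sigma'_{ss}$, with coefficient one. So $[a,b\mid T]$ is the derivative of $[a,b\mid Ts]$ in $t_s$. Moreover, Sylvester's determinant identity gives
$$[a,s\mid T]\,[s,b\mid T]=[a,b\mid T]\det\Sigma'_{Ts,Ts}-[a,b\mid Ts]\det\Sigma'_{T,T}.$$
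The principal minors have bounded norm. Therefore
$$\|[a,b\mid Ts]\|\gtrsim\|[a,b\mid T]\|,\qquad \|[a,b\mid Ts]\|\gtrsim\|[a,s\mid T]\|\,\|[s,b\mid T]\| .$$
By induction, for distinct $s_1,\dots,s_k\in S$, with $s_0=i$ and $s_{k+1}=j$,
$$\|P\|\gtrsim\prod_{l=0}^k\|\Sigma'_{s_ls_{l+1}}\|.\tag{7}$$

**Step 3: induction on the number of colliders.** Let $\pi$ be the walk of a route, with colliders $c_1,\dots,c_k$ in this order and $k\le p$. For each $c_l$, choose a directed path $D_l$ from $c_l$ into $S$ of the largest possible weight. Call its weight $h_l$ and its endpoint $s_l$. Put $c_0=s_0=i$ and $c_{k+1}=s_{k+1}=j$, with trivial paths $D_0,D_{k+1}$ and $h_0=h_{k+1}=1$. Let $T_l$ be the section of $\pi$ from $c_l$ to $c_{l+1}$, and put
$$W(\pi)=w(\pi)\prod_{l=1}^kh_l .$$
By Lemma 2.1, some such walk has $W(\pi)\ge w(M)$. It therefore suffices to prove $\|P\|\gtrsim W(\pi)^2$, which we do by induction on $k$.

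Step 4 shows that for each $l$ with $s_l\ne s_{l+1}$, one of the following holds:

- (i) $\|\Sigma'_{s_ls_{l+1}}\|\gtrsim h_l\,w(T_l)^2\,h_{l+1}$;
- (ii) some route has a walk $\pi'$ with $k-1$ colliders and $W(\pi')\gtrsim W(\pi)$.

If (ii) holds for some $l$, the induction hypothesis applies. Otherwise, and in particular if $k=0$, (i) holds for all these $l$. Erase the loops from the sequence $s_0,\dots,s_{k+1}$ and apply (7). The omitted factors are at most one, so
$$\|P\|\gtrsim\prod_{l=0}^kh_l\,w(T_l)^2\,h_{l+1}=W(\pi)^2 .$$

**Step 4: proof of the alternative.** Abbreviate $c_l,c_{l+1},s_l,s_{l+1},h_l,h_{l+1},w(T_l)$ by $c,c',a,b,h,h',w$. The section $T_l$ has no colliders. So it consists of two directed paths, ending in $c$ and $c'$, which start at a common vertex or at the two ends of a bidirected edge. Prolong them by $D_l$ and $D_{l+1}$ to directed paths $L$ and $R$ ending in $a$ and $b$. If they start at a common vertex, (6) gives $\|\Sigma'_{ab}\|\gtrsim hwh'$, and (i) holds.

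Otherwise $(L,R)$ contributes the monomial $\prod_{z\in L}\gamma_z\prod_{z\in R}\gamma_z$ to the second sum in (5), with coefficient $\pm hwh'$. If the total coefficient of this monomial is at least $hwh'/2$ in absolute value, (i) holds. If not, then, since the number of terms is bounded, a different pair $(L',R')$ of directed paths ending in $a$ and $b$ gives the same monomial and satisfies
$$w(L')\,w(R')\gtrsim hwh'.\tag{8}$$
Equality of the monomials means that each vertex lies on as many of $L',R'$ as of $L,R$. There are three cases.

*Case 1: $c\in L'$ and $c'\in R'$.* By the definition of $h$ and $h'$, we have $w(L')\le h$ and $w(R')\le h'$. So (8) gives $w(L')\gtrsim hw$ and $w(R')\gtrsim wh'$. We also have $w(L)\ge hw$ and $w(R)\ge wh'$. As the two pairs differ, some vertex lies in $L'\cap R$ or in $L\cap R'$. Applying (6) at this vertex gives (i).

*Case 2: $c\in R'$ and $c'\in L'$.* Apply (6) at $c$ and at $c'$, and multiply:
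$$\|\Sigma'_{ab}\|^2\gtrsim h\,w(R')\cdot w(L')\,h'\gtrsim(hh')^2w .$$
Since $\sqrt w\ge w^2$, this gives (i).

*Case 3: neither of the above.* Then $c$ and $c'$ both lie on one of the two paths, and neither lies on the other. By symmetry, suppose that they lie on $L'$. We have $c\ne c'$, since otherwise this vertex would lie on both $L$ and $R$, and hence on $R'$. Also $c'\ne b$, because $b\in R'$. So $c'$ is a collider of $\pi$ outside $S$.

Let $T'$ be the part of $L'$ between $c$ and $c'$. Its interior vertices have outgoing edges and so lie outside $S$. Let $\pi'$ be $\pi$ with $T_l$ replaced by $T'$.

- If $T'$ points from $c'$ to $c$, the part of $L'$ after $c$ has weight at most $h$. By (8), $w(T')\gtrsim wh'$. In $\pi'$ the vertex $c'$ is a non-collider, while $c$ keeps its role.
- If $T'$ points from $c$ to $c'$, then $c\ne a$. So $c$ is a collider of $\pi$ outside $S$, and $a\in S$. The part of $L'$ after $c'$ thus has weight at most $h'$, and (8) gives $w(T')\gtrsim hw$. In $\pi'$ the vertex $c$ is a non-collider, while $c'$ remains a collider.

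Either way (ii) holds. □

**Corollary 2.1.** *For every structure, the model (3) is faithful for Lebesgue-almost every $\xi$.*

*Proof.* For each connected triple, the numerator in (1) is a non-zero polynomial in $\xi$. □

The classical measure-zero theorem [4] varies all edge coefficients. Corollary 2.1 varies only $2p$ numbers.

Proposition 2.2 will bound $r$ from below. The next lemma bounds $g$ from above. Call a set $M$ of edges *violating* if by itself it connects $i$ and $j$ given $S$ for some $(i,j\mid S)\in\mathcal I$. For a given structure, let $W_*$ be the largest weight of a violating set of its edges, with $W_*=0$ if there is none.

**Lemma 2.2.** *Fix a sound rule and compact sets $K\subset O$ and $Q\subset\Xi$. There are constants $\kappa$ and $C_1$ such that, whenever a structure has its graph in $\mathcal G$ and $\xi\in Q$ gives $\Sigma\in K$, the entries of $A$ and $\Omega$ are at most $\kappa$ in absolute value and*
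$$|g|\le C_1W_* .$$

*Proof.* Fix one of the finitely many causal orders. The pairs $(\Lambda,N)$ with $\Lambda$ strictly triangular and $N$ symmetric form a Euclidean space. Its coordinates are the edge coefficients $\theta=(\theta_e)$ and the diagonal $t$ of $N$. The function $g$ is smooth on the open set $\mathcal U=\{N\succ0,\ \Sigma\in O\}$.

Let $d>0$ be a lower bound for all $\delta_v^2$ on $Q$. The models under consideration lie in the closed set $\mathcal K=\{N\succeq dI,\ \Sigma\in K\}\subset\mathcal U$. On this set $dB^TB\preceq\Sigma$, so $B$ is bounded. Since $\det B=1$, also $\Lambda=I-B^{-1}$ and $N=B^{-T}\Sigma B^{-1}$ are bounded. So $\mathcal K$ is compact. The gains are bounded away from zero on $Q$, and $0\preceq\Gamma\Omega\Gamma\preceq N$. This gives $\kappa$.

Let $\chi$ be a smooth function with compact support in $\mathcal U$ that equals one on $\mathcal K$. Extend $f=\chi g$ by zero to the whole space. For a subset $M$ of the edges of the given graph, let $\theta_M$ be $\theta$ with the coordinates outside $M$ set to zero.

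If $M$ is not violating, then $f(\theta_M,t)=0$. This is clear if $(\theta_M,t)\notin\mathcal U$. Otherwise, write $(\Lambda_M,N_M)$ for this model and apply Corollary 2.1 to the structure $(\Lambda_M,N_M-\epsilon I)$, for a small $\epsilon>0$. It shows that the model is a limit of faithful models in $\mathcal U$ with edge set $M$. These have their graph in $\mathcal G$ and have $r=0$, so $g=0$ by soundness and continuity.

By Möbius inversion,
$$f(\theta,t)=\sum_Mf_M,\qquad f_M=\sum_{M'\subseteq M}(-1)^{|M\setminus M'|}f(\theta_{M'},t).$$
If $M$ is not violating, neither are its subsets, so $f_M=0$. If $M$ is violating, $f_M$ is, up to sign, the integral of the mixed derivative $(\prod_{e\in M}\partial_e)f$ over a box with side lengths $|\theta_e|$, $e\in M$. These derivatives are bounded, and so are the gains on $Q$. Hence $|f_M|$ is at most a constant times $w(M)$. □

We also need a standard sublevel estimate (compare [18]), and include its short proof.

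**Lemma 2.3.** *Let $Q\subset\Xi$ be compact. There is $C$ such that every non-zero polynomial $P=\det\Sigma_{iS,jS}$ arising from (3) satisfies, for all $0<\beta<\frac12$ and $y>0$,*
$$\operatorname{vol}\{\xi\in Q:|P(\xi)|\le y\}\le\frac{C}{(1-2\beta)^{2p}}\Big(\frac y{\|P\|}\Big)^{\beta}.$$

*Proof.* Write $\Sigma=HH^T$, with $H=B^T\,[\,\Gamma\Omega^{1/2}\ \ \Delta^{1/2}\,]$. By acyclicity, neither the bracket in the equation of $X_v$ nor the total effects of $X_v$ depend on $\gamma_v$ or $\delta_v$. So $H$ is affine in each of these parameters, with a slope of rank at most one. Its minors are therefore affine in each parameter. By the Cauchy–Binet formula, $P$ has degree at most two in each coordinate of $\xi$.

Let $J$ be a bounded interval with $Q\subset J^{2p}$. Consider a polynomial $q(z)=a\prod_k(z-z_k)$ of degree at most two. We have $\|q\|\le2|a|\prod_k\max(1,|z_k|)$, and for $z\in J$,
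$$|z-z_k|\ge c_J\max(1,|z_k|)\,\min(1,|z-\operatorname{Re}z_k|).$$
The Cauchy–Schwarz inequality gives $\int_J|q|^{-\beta}\le C_J(1-2\beta)^{-1}\|q\|^{-\beta}$.

Apply this to the last variable of $P$. Bound $\|q\|$ below by the absolute value of one of its three coefficients, chosen to have norm $\|P\|$ as a polynomial in the other variables. Repeating this step gives
$$\int_{J^{2p}}|P|^{-\beta}\le C_J^{2p}(1-2\beta)^{-2p}\|P\|^{-\beta}.$$
Markov's inequality completes the proof. □

We can now state the main result.

**Theorem 2.1. (Square-root law)** *Fix a sound rule, a compact set $K\subset O$, and a probability measure $\mu$ on $\Xi$ that has a Lebesgue density.*

*(a) For every $\epsilon>0$ there is $C$ such that, for every structure with graph in $\mathcal G$,*
$$\mu\big\{\Sigma\in K\ \text{ and }\ |g|>C\sqrt r\,\big\}\le\epsilon .$$

*(b) If the density is bounded and has compact support in $\Xi$, there is $C$ such that, for every structure with graph in $\mathcal G$ and every $0<\lambda\le e^{-4}$,*
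$$\mathbb E_\mu\big[\,|g|\;\mathbf 1\{\Sigma\in K,\ r\le\lambda\}\big]\le C\sqrt\lambda\,\log^{2p}(1/\lambda).$$

*Proof.* For (a), choose a compact $Q\subset\Xi$ with $\mu(Q)\ge1-\epsilon/2$. For (b), let $Q$ be the support. All constants below are independent of the structure.

Put $Q_K=\{\xi\in Q:\Sigma\in K\}$. If $Q_K$ is empty or $W_*=0$, both claims follow from Lemma 2.2. Otherwise that lemma bounds the entries of the structure. Proposition 2.2 then gives a triple in $\mathcal I$ whose numerator $P$ has $\|P\|\ge c_0W_*^2$. On $Q_K$, Lemma 2.2 and (1) give
$$|g|\le C_1W_*,\qquad|P|\le C_2\,r .$$

(a) If $\xi\in Q_K$ and $|g|>C\sqrt r$, then $|P(\xi)|\le C_2C_1^2\,\|P\|/(c_0C^2)$. By Lemma 2.3 with $\beta=\frac14$, these $\xi$ form a set of volume at most $C_3C^{-1/2}$. Since $\mu$ has a density, every set of this volume has measure at most $\epsilon/2$ once $C$ is large.

(b) By Lemma 2.3, the expectation is at most
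$$C_4\,(1-2\beta)^{-2p}\,\lambda^\beta\,W_*^{1-2\beta}.$$
The last factor is bounded. Take $\beta=\frac12-1/\log(1/\lambda)$, so that $\lambda^\beta=e\sqrt\lambda$. □

Now let $\hat\Sigma$ be the matrix of empirical second moments of $n$ independent observations. Probabilities refer to both $\xi$ and the sample.

**Corollary 2.2. (Finite samples)** *In the setting of Theorem 2.1(a), there are $C$ and $n_0$ such that, for all $n\ge n_0$ and all structures with graph in $\mathcal G$,*
$$\mathbb P\Big(\hat\Sigma\in K\ \text{ and }\ |\varphi(\hat\Sigma)-\tau|>C\sqrt{r(\hat\Sigma)+n^{-1/2}}\Big)\le\epsilon .$$
*For the LCD rule, under the hypothesis of Proposition 2.1, the same holds without the square root.*

*Proof.* Let $K'\subset O$ be a compact neighbourhood of $K$. The law of $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ does not depend on $\Sigma$. So for some constant $C_5$, with probability at least $1-\epsilon/2$,
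$$(1-C_5n^{-1/2})\,\Sigma\preceq\hat\Sigma\preceq(1+C_5n^{-1/2})\,\Sigma .$$
If in addition $\hat\Sigma\in K$ and $n$ is large, then $\Sigma-\hat\Sigma=O(n^{-1/2})$ uniformly, and the segment between the two matrices lies in $K'$. Along this segment $\varphi$ and $r$ change by $O(n^{-1/2})$. Apply Theorem 2.1(a) with $K'$ and $\epsilon/2$.

For LCD use (4) instead. On $K'$, $|\Sigma_{12}|$ is bounded below and $|\vartheta|$ is at most a constant times $r$. □

Partial correlation tests of a fixed level accept only if $r(\hat\Sigma)=O(n^{-1/2})$. The error bound is then of order $n^{-1/4}$ for every sound rule, and of order $n^{-1/2}$ for LCD.

**Remark 2.1. (Scope)** The condition $\hat\Sigma\in K$ can be checked on the data. It says that the covariance matrix is bounded and well conditioned, and that the required dependences hold with a margin. By a union bound, the corollary also covers a rule chosen from a fixed finite list after seeing the data. Since all bounds are uniform in the structure, they can be integrated against any prior on structures that is independent of $\xi$.

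The square root is not an artefact of the proof. It is needed already for three variables.

**Theorem 2.2. (Optimality)** *Consider the collider rule and any $\mu$ with a Lebesgue density. There are a compact $K\subset O$ and $c>0$ with the following properties.*

*(a) For every sufficiently small $\eta>0$, some structure satisfies*
$$\mu\{\Sigma\in K,\ 0<r\le\eta^2/c,\ |g|\ge c\eta\}\ge0.99 .$$

*(b) For all large $n$ and every estimator $\hat\tau_n$, some structure satisfies*
$$\mathbb P\big(\hat\Sigma\in K,\ r(\hat\Sigma)\le2n^{-1/2},\ |\hat\tau_n-\tau|\ge c\,n^{-1/4}\big)\ge\tfrac13 .$$

*Proof.* For $a,b\in[\frac14,\frac12]$ and $\eta\ge0$, take
$$\Omega=\begin{pmatrix}1&a&0\\a&1&b\\0&b&1\end{pmatrix},\qquad\alpha_{21}=-\eta a,\qquad\alpha_{23}=\eta b,$$
with no other directed edges. Then $\tau=\eta\gamma_3b$. With $s=\Sigma_{22}=\gamma_2^2+\delta_2^2$, the other entries of the covariance matrix $\Sigma^\eta$ are
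$$\Sigma_{12}=\gamma_1a(\gamma_2-\eta s),\qquad\Sigma_{23}=\gamma_3b(\gamma_2+\eta s),\qquad\Sigma_{13}=-\eta^2\gamma_1\gamma_3\,ab\,s,$$
$$\Sigma_{11}=\delta_1^2+\gamma_1^2+\gamma_1^2a^2(\eta^2s-2\eta\gamma_2),\qquad\Sigma_{33}=\delta_3^2+\gamma_3^2+\gamma_3^2b^2(\eta^2s+2\eta\gamma_2).$$
Choose a compact $Q\subset\Xi$ with $\mu(Q)\ge0.99$. Let $K\subset O$ be a compact neighbourhood of all matrices $\Sigma^0$ with $\xi\in Q$ and $a,b\in[\frac14,\frac12]$. Part (a) can now be read off.

For (b) we use Le Cam's method with two mixtures. Let $\nu$ be the law of $(a,b,\xi)$ when $(a,b)$ is uniform and $\xi$ is drawn independently from $\mu$ conditioned on $Q$. Let $\mathbb P_\eta$ be the resulting law of the sample.

Setting the entries $(1,3)$ and $(3,1)$ of $\Sigma^\eta$ to zero gives $\Sigma^0\circ F_\eta$, where $F_\eta$ changes four coordinates:
$$a\mapsto a(1-\eta s/\gamma_2),\qquad b\mapsto b(1+\eta s/\gamma_2),$$
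$$\delta_1^2\mapsto\delta_1^2+\gamma_1^2a^2(\eta^2s-2\eta\gamma_2),\qquad\delta_3^2\mapsto\delta_3^2+\gamma_3^2b^2(\eta^2s+2\eta\gamma_2).$$
On a neighbourhood of the support of $\nu$, the map $F_\eta$ is injective for small $\eta$ and tends to the identity in $C^1$. So the image of $\nu$ tends to $\nu$ in total variation. For a continuous density this follows from the change of variables formula, and in general it follows by approximation in $L^1$.

The matrices $\Sigma^\eta$ and $\Sigma^0\circ F_\eta$ lie in $K$ for small $\eta$ and differ by $O(\eta^2)$. The corresponding laws of the sample therefore have Kullback–Leibler divergence $O(n\eta^4)$. By Pinsker's inequality, as $\eta\to0$,
$$d_{TV}(\mathbb P_\eta,\mathbb P_0)\le O(\sqrt n\,\eta^2)+o(1).$$
For $\eta=\eta_0n^{-1/4}$, with a small constant $\eta_0$, this is at most $0.1$ for large $n$.

Let $\mathcal A$ be the event that $\hat\Sigma\in K$ and $r(\hat\Sigma)\le2n^{-1/2}$. For $\eta=0$, the statistic $\sqrt n\,\hat\rho_{13}$ is asymptotically standard normal, so $\mathbb P_0(\mathcal A)\ge0.9$ for large $n$. We have $\tau=0$ in the first mixture and, for small enough $c$, $|\tau|\ge2cn^{-1/4}$ in the second. With $\mathcal H=\{|\hat\tau_n|<cn^{-1/4}\}$,
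$$\mathbb P_0(\mathcal A\setminus\mathcal H)+\mathbb P_\eta(\mathcal A\cap\mathcal H)\ge0.8 .$$
So in one of the mixtures the event in (b) has probability at least $0.4$, and the same is true for some fixed $(a,b)$. Removing the conditioning on $Q$ leaves probability at least $0.99\cdot0.4>\frac13$. □

**Remark 2.2. (Type II errors remain common)** By Theorem 2.2(a), for any threshold there is a structure that violates strong faithfulness with probability at least $0.99$. So Theorem 2.1 cannot be obtained by showing that the tests are usually right.

**Remark 2.3. (Both kinds of randomness are needed)** If the gains are fixed at one, take
$$X_1=\delta_1Z_1,\qquad X_2=X_1+\delta_2Z_2,\qquad X_3=X_2-X_1+\delta_3Z_3 .$$
If the noise variances are fixed at one, take a standard normal $U$ and
$$X_2=Z_2,\qquad X_1=\gamma_1(X_2+U)+Z_1,\qquad X_3=\gamma_3(X_2-U)+Z_3 .$$
In both cases the collider rule has $\Sigma\in O$, $r=0$ and $g\ne0$ for all values of the remaining parameters.

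## 3 Conclusions and future work

The large errors found by Cornia and Mooij require the edge coefficients to be tuned to the noise variance of $X_2$. Without that tuning, the whole of (2) is bounded in probability by a multiple of $|\vartheta/\Sigma_{12}|$. Theorem 2.1 extends this conclusion from LCD to every sound rule, uniformly over graphs, coefficients and hidden variables, at the cost of a square root. Theorem 2.2 shows that this cost is unavoidable. This answers the average-case question of [7] for acyclic linear Gaussian models.

Several questions remain:

- **Constants:** The constant in Theorem 2.1 depends on the rule, $K$, $\mu$ and $\epsilon$, and is obtained by compactness. We have not determined how it grows with $p$, or whether the logarithms in part (b) are needed.
- **Linear rules:** It would be useful to characterize graphically the rules that share the rate $n^{-1/2}$ with LCD.
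- **Cycles and nonlinearity:** Proposition 2.2 uses linearity and the fact that a directed path is determined by its vertices. Other model classes need a different argument.
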